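\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BMP}{B_{\mathrm{MP}}}

\begin{document}
\title{Order-Optimal VoD Multicast with Client Caching and Arbitrary Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A video-on-demand (VoD) server saves bandwidth when its clients store content in advance and overhear each other's streams. Feng, Chen and Liu optimized these two savings for identical caches and uncoded transmission. This paper allows different caches and arbitrary codes. We consider $M$ videos of equal length and bitrate that are watched in full over an error-free link. Requests are Poisson, caches are filled independently of the requests, and buffering and file splitting are unrestricted. For the reactive system with zero delay, we give a scheme whose average bandwidth has a closed form. It never exceeds the uncoded optimum, and it can be smaller by a factor arbitrarily close to $M$. For every popularity distribution, request rate and cache size, it is within a factor of $7$ of the minimum over all codes, and also within $2.37$ streams per video. For one video and a causal server, we prove that coding gives no gain at all. For the proactive system, we determine the exact minimum bandwidth over all codes for any guaranteed waiting times, and coding again gives no gain.
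\end{abstract}

\section{Introduction}
Most VoD traffic consists of repeated requests for a limited library. These requests arrive at different times, and each client wants playback to begin at once, so a single multicast stream per video is not enough. Two resources at the client help. A buffer lets it record parts of streams that were started for earlier clients, and a cache lets it hold content before any request is made.

Feng, Chen and Liu \cite{FCL} studied how to combine the two. Their client caching enabled multicast patching (CCE-MP) scheme stores a prefix of each video, with lengths chosen by water-filling, and sends every other part at its latest deadline. Its optimality is established for clients that all store the same content and a server that sends plain video data. We ask how much bandwidth is needed when both restrictions are removed.

\subsection{Related Work}
For the reactive system, in which the server sees the requests, Eager, Vernon and Zahorjan \cite{EVZ} showed that one uncached video of length $L$ and request rate $\lambda$ needs $\ln(1+\lambda L)$ streams. Their argument, which \cite{FCL} extends to caches, counts the transmissions of each portion of the video. It therefore does not cover coded packets.

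Coded caching is due to Maddah-Ali and Niesen \cite{MN}, who also proposed cutting files into segments to handle asynchronous requests \cite{MNdec}. For simultaneous requests, coding only the files above a popularity threshold was proposed in \cite{JTLC}, and \cite{ZLW} proved such a rule order-optimal for arbitrary popularity. For uniform popularity, \cite{WBW,YMA} give converses with small gaps. Coded delivery with deadlines and uncoded caches is studied in \cite{NM,GR}. Reference \cite{LJCE} determines, within a factor of $4.02$, the total time needed to serve a set of asynchronous users. The closest streaming model is that of Yang, Mohammadi Amiri and G\"und\"uz \cite{YAG}, who give a coded scheme and a lower bound for random arrivals. Their clients decode each chunk from the cache and the message of one slot, so patching is outside that model.

For the proactive system, in which the broadcast is fixed in advance, harmonic lower bounds for general protocols without caches were proved in \cite{ES,EK}. Caches are added in \cite{FCL}, whose client caching enabled greedy equal bandwidth broadcasting (CCE-GEBB) is shown there to be optimal among uncoded schemes.

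\subsection{Motivation and Contributions}
We know of no earlier converse that covers coding, caching and patching together under playback deadlines. Two questions result. \emph{Q1: How far below CCE-MP can the bandwidth go? Q2: When do the uncoded schemes remain exactly optimal?} We answer them as follows, for the full access pattern and the model of Sec.~\ref{sec:model}.
\begin{itemize}
\item \textbf{A reactive scheme that improves on CCE-MP:} We deliver an initial part of each video by the code of \cite{MN} and the remainder by patching. The best division is a water-filling whose level is raised to the cache size. The bandwidth is never larger than that of CCE-MP, and the supremum of their ratio is $M$.
\item \textbf{A converse for all codes:} No scheme improves on ours by more than a factor of $7$, or by more than $2+1/e$ streams per video. Both the caches and the packets may be arbitrary functions of the library.
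\item \textbf{Two exact results:} CCE-MP is optimal among all causal coded schemes when $M=1$. CCE-GEBB is optimal among all coded proactive schemes with guaranteed waiting times, for every $M$.
\end{itemize}

\subsection{Organization}
Sec.~\ref{sec:model} sets up the model. Secs.~\ref{sec:re} and \ref{sec:pro} treat the reactive and the proactive system. Sec.~\ref{sec:num} evaluates the formulas, and Sec.~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}
The resources are those of \cite{FCL}. We measure data in seconds of playback and bandwidth in streams. With bitrate $r$ and bandwidth efficiency $f_B$, one stream occupies $r/f_B$ Hz.

\subsection{Server Module}
The library holds videos $W_1,\dots,W_M$ of length $L$. A scheme chooses integers $n$ and $F$. Video $i$ consists of chunks $W_{i,0},\dots,W_{i,n-1}$ of duration $\delta=L/n$, and each chunk has $F$ bits. All bits are independent and uniform. Sizes and entropies are scaled so that $F$ bits count as $\delta$.

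\subsection{Network Module}
The server sends packets over a shared error-free link at times $t\ge0$, finitely many in each bounded interval. A packet is an arbitrary function of the library, and packets sent at the same instant are treated as one. We write $X[s,t]$ for the packets sent in $[s,t]$ and $|X[s,t]|$ for their total size. Other intervals are treated likewise. The average bandwidth is
\[
B=\limsup_{T\to\infty}\frac{\E|X[0,T]|}{T}.
\]
\subsubsection{\textbf{Reactive System}} The time, size and encoding function of each packet are determined by the requests received up to that time. In particular, packet times are stopping times of the request process. We call such a server causal.
\subsubsection{\textbf{Proactive System}} The times, sizes and encoding functions are fixed in advance.

In both systems the clients know the schedule and the encoding functions, and this control information is not charged. All entropies below are taken over the library for a \emph{fixed} realization of the requests. The symbol $\E$ averages over the realizations.

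\subsection{Client Module}
A scheme specifies cache contents $Z_1,\dots,Z_K$, each an arbitrary function of the library of size at most $C$, where $0<C<ML$. A client that holds $Z_k$ has \emph{type} $k$. Requests for the videos form independent Poisson processes of rates $\lambda_i=p_i\lambda>0$, and we put $a_i=1/\lambda_i$. Each request reports the type of its client. These types are i.i.d., with a distribution chosen by the scheme, and are independent of the request times and the requested videos. The model thus describes a large population whose caches are filled before the demands are known. The case $K=1$ gives the identical caches of \cite{FCL}.

A client buffers all packets from its request time onward. Under the \emph{zero-delay constraint}, a client of type $k$ that requests video $i$ at time $t$ must recover $W_{i,j}$ without error from $Z_k$ and $X[t,t+j\delta]$, for every $j$. We denote by $B^*$ the infimum of $B$ over all reactive schemes that meet this constraint.

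In a converse we may take $\delta$ as small as we wish. Indeed, running $R$ copies of a scheme in parallel replaces $F$ by $RF$. Cutting each chunk into $R$ chunks then makes no deadline earlier and leaves $B$ unchanged.

\section{VoD Delivery in the Reactive System}\label{sec:re}
The optimal allocation for CCE-MP and the resulting bandwidth are \cite[Sec.~III]{FCL}
\begin{equation}\label{eq:mp}
l_i=\min\{(\beta-a_i)^+,L\},\qquad
\BMP=\sum_{i=1}^M\int_{l_i}^L\frac{dx}{x+a_i},
\end{equation}
where the water level $\beta$ satisfies $\sum_i l_i=C$. With the same $l_i$, define
\begin{equation}\label{eq:phi}
\Phi=\sum_{i=1}^M\int_{l_i}^L\frac{dx}{\max\{x+a_i,\,C\}}.
\end{equation}

\begin{theorem}\label{thm:main}
In the reactive system of Sec.~\ref{sec:model}, the following hold for all $M\ge1$, all $\lambda_1,\dots,\lambda_M>0$ and all $0<C<ML$.
\begin{enumerate}
\item[a)] $\Phi/7\le B^*\le\Phi$.
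\item[b)] $B^*\ge\Phi-(2+e^{-1})M$.
\item[c)] If $M=1$, then $B^*=\Phi=\BMP=\ln\dfrac{1+\lambda L}{1+\lambda C}$.
\end{enumerate}
\end{theorem}

We give the scheme first and then the lower bounds. Both use a second expression for $\Phi$. Put
\[
\gamma=\max\{\beta,C\},\qquad \kappa=\frac C\gamma\le1,\qquad
\psi_i=\int_0^L\frac{dx}{\max\{x+a_i,\gamma\}},\qquad \Psi=\sum_i\psi_i .
\]
For $x<l_i$ we have $x+a_i\le\beta$, so the integrand of $\psi_i$ equals $1/\gamma$. For $l_i<x\le L$ we have $x+a_i\ge\beta$, so it equals the integrand in (\ref{eq:phi}). Hence
\begin{equation}\label{eq:dual}
\Phi=\Psi-\kappa .
\end{equation}

\subsection{Coded-Head Multicast Patching}
\subsubsection{\textbf{Delivery Mechanism}}
Choose head lengths $h_i\in[0,L]$ with $h=\sum_i h_i\ge C$. Call $W_{i,j}$ a \emph{head chunk} if $0<j\delta<h_i$. Use $K$ equally likely types, and put $g=\lfloor KC/h\rfloor$. Coded-head multicast patching (CH-MP) has three operations. The first two apply the code of \cite{MN} chunk by chunk, as suggested in \cite{MNdec}. The third is the rule of \cite{EVZ,FCL}.
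\begin{enumerate}
\item[a)] Every head chunk $U$ is split into equal parts $U^A$, indexed by the $g$-subsets $A$ of $\{1,\dots,K\}$. Type $k$ stores the parts with $k\in A$.
\item[b)] At time $m\delta$, where $m$ is an integer, call a client active if it has a head chunk due in $[m\delta,(m+1)\delta)$. For each type $k$, the server picks one active client of that type and lets $U_k$ be its chunk, with $U_k=0$ if there is none. It sends $\bigoplus_{k\in A}U_k^{A\setminus\{k\}}$ for every $(g+1)$-subset $A$. Every other active client receives its missing parts by unicast.
\item[c)] Any other chunk is sent uncoded at the moment it falls due for a client that has not yet heard it.
\end{enumerate}

\begin{proposition}\label{pro:ach}
CH-MP meets the cache and zero-delay constraints. Letting $K\to\infty$ and $\delta\to0$ gives
\begin{equation}\label{eq:ach}
B^*\le\frac hC-1+\sum_{i=1}^M\ln\frac{L+a_i}{h_i+a_i}.
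\end{equation}
\end{proposition}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

\subsubsection{\textbf{Cache Allocation}}
\begin{lemma}\label{lem:water}
The right side of (\ref{eq:ach}) has minimum $\Phi$, attained at $h_i=\min\{(\gamma-a_i)^+,L\}$.
\end{lemma}
\begin{IEEEproof}
Since $h\ge C$ and $\gamma\ge C$, we have $h/C-1\ge(h-C)/\gamma$. Also $h_i/\gamma+\int_{h_i}^L dx/(x+a_i)\ge\psi_i$. The right side of (\ref{eq:ach}) is therefore at least $\Psi-\kappa=\Phi$. For the stated $h_i$, the second inequality is an equality. So is the first, because either $\gamma=C$, or $\gamma=\beta$ and $h=C$.
\end{IEEEproof}

\begin{remark}
Patching costs $1/(x+a_i)$ per unit of video at offset $x$, while coded delivery costs $1/C$ at every offset. Formula (\ref{eq:phi}) takes the cheaper of the two.
\end{remark}

\subsection{Lower Bounds for Arbitrary Codes}
A coded packet cannot be attributed to one chunk, so we divide its entropy among the chunks. List all $N=Mn$ chunks in some order as $U_1,\dots,U_N$, and write $U_{<q}=(U_1,\dots,U_{q-1})$. The first lemma is a form of the averaging argument behind priority encoding transmission \cite{PET} and the broadcasting bound of \cite{ES}.

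\begin{lemma}\label{lem:window}
Let $0<u_1\le\dots\le u_N$.
\begin{enumerate}
\item[a)] If $b$ is a constant and $b\ge f_0\ge f_1\ge\dots\ge f_N\ge0$ are nonincreasing functions on $(0,\infty)$, then
\[
\sum_{q=1}^N\frac1{u_q}\int_0^{u_q}\big(f_{q-1}(v)-f_q(v)\big)\,dv\le b .
\]
\item[b)] For every realization of the requests and every $T>0$,
\begin{equation}\label{eq:window}
\int_0^T\sum_{q=1}^N\frac{I(X[s,s+u_q];U_q\mid U_{<q})}{u_q}\,ds\le|X[0,T+u_N]| .
\end{equation}
\end{enumerate}
\end{lemma}

No cache appears in (\ref{eq:window}). This is useful because different windows serve clients with different caches. The next lemma brings in a cache, and charges for it only once over all window lengths.

\begin{lemma}\label{lem:deficit}
Let $J_1\subseteq\dots\subseteq J_N$ be time intervals, and let $X_q$ be the packets sent in $J_q$. Define the \emph{deficit} of $U_q$ by
\[
D_q=\delta-I(X_q;U_q\mid U_{<q})\in[0,\delta].
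\]
Suppose that one cache $Z$ has the property that $U_q$ is a function of $(Z,X_q)$ for every $q$ in a set $Q$. Then $\sum_{q\in Q}D_q\le C$.
\end{lemma}
\begin{IEEEproof}[Proof of Lemmas \ref{lem:window} and \ref{lem:deficit}]See Appendix B.\end{IEEEproof}

\subsubsection{\textbf{Small Caches}}
\begin{proposition}\label{pro:small}
Let $C<L$, and let $\tau_i:[0,L]\to(0,\infty)$ be continuous and nondecreasing. Then
\begin{equation}\label{eq:small}
B^*\ge\sum_{i=1}^M\int_C^L\frac{1-e^{-\lambda_i\tau_i(x-C)}}{x+\tau_i(x)}\,dx .
\end{equation}
In particular, with $\Lambda=\sum_i\ln\frac{L+a_i}{C+a_i}$,
\begin{equation}\label{eq:small2}
B^*\ge(1-e^{-1})\Lambda\qquad\text{and}\qquad B^*\ge\Lambda-(1+e^{-1})M .
\end{equation}
\end{proposition}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

\subsubsection{\textbf{Large Caches}}
Once a cache can hold a whole video, a lower bound must use the fact that it was filled before the request was known.
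\begin{proposition}\label{pro:large}
a) For every $C$, $B^*\ge\Phi/(\Phi+2)$. b) If $C\ge5L/8$, then $B^*\ge(0.73\,\Phi-0.7)/4$.
\end{proposition}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

\subsubsection{\textbf{One Video}}
For $M=1$, the loss in (\ref{eq:small2}) can be removed. We start the windows at the request times and use the causality of the server.
\begin{proposition}\label{pro:one}
If $M=1$ and $a=1/\lambda$, then $B^*\ge\ln\frac{L+a}{C+a}$.
\end{proposition}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
a) Proposition~\ref{pro:ach} and Lemma~\ref{lem:water} give $B^*\le\Phi$.

Suppose that $C\ge5L/8$. If $\Phi\le5$, Proposition~\ref{pro:large}a) gives $B^*\ge\Phi/7$. If $\Phi\ge5$, Proposition~\ref{pro:large}b) gives $B^*\ge0.59\,\Phi/4>\Phi/7$.

Suppose that $C<5L/8$. For $0\le x\le C$,
\[
C+a_i=(C-x)+(x+a_i)\le(2-x/C)\max\{x+a_i,C\}.
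\]
For $x\ge C$ we have $x+a_i\le x(C+a_i)/C$. Integrating the two resulting bounds gives
\[
\int_0^C\frac{dx}{\max\{x+a_i,C\}}\le\frac32\cdot\frac{C}{C+a_i},\qquad
\ln\frac{L+a_i}{C+a_i}\ge\frac{C}{C+a_i}\ln\frac LC .
\]
Extend the integrals in (\ref{eq:phi}) to $[0,L]$. By (\ref{eq:small2}) and $\ln(8/5)>0.47$,
\[
\Phi\le\Big(1+\frac{3}{2\ln(L/C)}\Big)\Lambda\le4.2\cdot\frac{e}{e-1}\,B^*\le7B^* .
\]

b) If $C\ge L$, then $\Phi\le ML/C\le M$ and the claim is trivial. If $C<L$, then $\Phi\le M+\Lambda$, and the second bound in (\ref{eq:small2}) applies.

c) Here $l_1=C$, so (\ref{eq:mp}) and (\ref{eq:phi}) both equal the bound of Proposition~\ref{pro:one}.
\end{IEEEproof}

\subsection{Comparison with CCE-MP and Extreme Cases}
\begin{corollary}\label{cor:gain}
\begin{enumerate}
\item[a)] $\Phi\le\BMP\le M\Phi$. The first inequality is strict exactly when $\sum_i\min\{(C-a_i)^+,L\}>C$.
\item[b)] Let $\lambda\to\infty$ with the other parameters fixed. Then
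\[
\BMP\to M\ln\frac{ML}{C},\qquad
\Phi\to\begin{cases}M\ln(L/C)+M-1,&C\le L,\\ ML/C-1,&C\ge L.\end{cases}
\]
If $C<L$, then also $\liminf B^*\ge M\ln(L/C)$.
\item[c)] For each $M$, the supremum of $\BMP/\Phi$ over the other parameters is $M$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
a) For $l_i<x\le L$ we have $x+a_i\ge\beta\ge C/M$. The ratio of the integrands in (\ref{eq:mp}) and (\ref{eq:phi}) therefore lies in $[1,M]$. They differ on an interval exactly when $l_i<\min\{(C-a_i)^+,L\}$ for some $i$. Each water-filling length is nondecreasing in the level, so this is the stated condition.

b) We have $a_i\to0$ and $l_i\to C/M$, which gives both limits. For the last claim, take a constant $\tau_i=\tau$ in (\ref{eq:small}), let $\lambda\to\infty$, and then let $\tau\to0$.

c) The case $M=1$ follows from a). Otherwise put $C=\rho ML$ with $1/M\le\rho<1$. By b), the ratio tends to $M\rho\ln(1/\rho)/(1-\rho)$, and this tends to $M$ as $\rho\to1$.
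\end{IEEEproof}

\begin{remark}
For every $M\ge2$ and every cache size, CCE-MP is thus strictly suboptimal at high request rates. Coding alone is not sufficient either. The choice $h_i=L$ codes whole videos and gives $ML/C-1$ in (\ref{eq:ach}). Take $C=L/\ln M$ and $\lambda\to\infty$. Then this value and $\BMP$ both grow as $M\ln M$, whereas Corollary~\ref{cor:gain}b) shows that $\Phi$ and $B^*$ are both $(1+o(1))M\ln\ln M$.
\end{remark}

\section{VoD Delivery in the Proactive System}\label{sec:pro}
A proactive scheme \emph{guarantees waiting times} $d_1,\dots,d_M\ge0$ if $W_{i,j}$ is a function of $Z_k$ and $X[s,s+d_i+j\delta]$ for all $i,j,k$ and all $s\ge0$.

\begin{theorem}\label{thm:pro}
The infimum of $B$ over all proactive schemes, coded or not, that guarantee $d_1,\dots,d_M$ is
\begin{equation}\label{eq:pro}
\min\Big\{\sum_{i=1}^M\ln\frac{L+d_i}{c_i+d_i}\ :\ 0\le c_i\le L,\ \sum_{i=1}^M c_i\le C\Big\}.
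\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix F.\end{IEEEproof}

The $i$th term in (\ref{eq:pro}) is the bandwidth that CCE-GEBB needs for waiting time $d_i$ with a cached prefix of length $c_i$ \cite[Sec.~IV]{FCL}. The minimum of $\sum_ip_id_i$ under a bandwidth budget is therefore unchanged by coding.

\begin{remark}
For zero delay, (\ref{eq:pro}) equals $M\ln(ML/C)$, which is also the limit of $\BMP$ as $\lambda\to\infty$. Without coding, the uplink thus loses its value at high request rates. With coding, Corollary~\ref{cor:gain} shows that it can still save a factor close to $M$.
\end{remark}

\section{Performance Evaluation}\label{sec:num}
We evaluate the formulas for the default library of \cite{FCL}: $M=200$, $L=600$ s, and $0.5$ MHz per stream. For the default cache $C=0.1ML$, we have $\Phi\le ML/C-1=9$ streams, or $4.5$ MHz, at every request rate and popularity. The value reported in \cite{FCL} for CCE-MP is $55$ MHz, at $\lambda=0.5$ s$^{-1}$ and Zipf parameter $0.8$. Table~\ref{tab} lists values for uniform popularity.

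\begin{table}[h]
\centering
\caption{Bandwidth in MHz under uniform popularity}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$C$ & $\lambda$ (s$^{-1}$) & CCE-MP & CH-MP & Lower bound\\ \hline
$0.1ML$ & $0.05$ & $12.5$ & $4.5$ & $0.73$\\
$0.1ML$ & $0.5$ & $77.7$ & $4.5$ & $0.73$\\
$0.1ML$ & $5$ & $185.6$ & $4.5$ & $0.73$\\
$0.1L$ & $\to\infty$ & $760$ & $330$ & $230$\\ \hline
\end{tabular}
\end{table}

The CH-MP values are limits under unrestricted file splitting. Our construction takes $K$ large compared with $(\lambda L)^2$ and splits each head chunk into $\binom Kg$ parts. We do not claim these gains at practical packet sizes.

\section{Conclusion}\label{sec:con}
For equal-length videos watched in full under Poisson requests, formula (\ref{eq:phi}) gives the minimum zero-delay bandwidth over all codes within a factor of $7$ and within $2.37$ streams per video. It is achieved by coding the heads of the videos and patching the rest. Coding gives no gain for a single video with a causal server, or in the proactive system with guaranteed waiting times. The exact value of $B^*$ for $M\ge2$ remains open, as do the interval access patterns and the effect of limited file splitting.

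\section*{Appendix A: Proof of Proposition~\ref{pro:ach}}
Take $F$ divisible by $\binom Kg$. Video $i$ has at most $h_i/\delta$ head chunks, and each type stores a fraction $g/K$ of each of them. The cache load is at most $hg/K\le C$.

A client that is active at time $m\delta$ has exactly one chunk due in $[m\delta,(m+1)\delta)$. Its index satisfies $1\le j<n$, so the request was made in $(m\delta-L,m\delta)$. The server therefore knows of this request, and the client hears the packet in time. Consider the chosen client of type $k$. For each $(g+1)$-set $A\ni k$, it has cached every term of the sum except $U_k^{A\setminus\{k\}}$. It thus recovers all parts of $U_k$ that it lacks.

The coded packets use bandwidth
\[
\binom K{g+1}\Big/\binom Kg=\frac{K+1}{g+1}-1\le\Big(1+\frac1K\Big)\frac hC-1 .
\]
The number of clients served by unicast at time $m\delta$ is at most the number of pairs of requests of equal type in $(m\delta-L,m\delta)$. Its mean is at most $(\lambda L)^2/(2K)$. Each such client receives at most $\delta$, so this also bounds the unicast bandwidth.

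Now let $W_{i,j}$ be a chunk handled by operation c). A transmission of it serves every client waiting for it. The next transmission occurs $j\delta$ after the next request for video $i$. The transmissions thus form a renewal process with mean spacing $a_i+j\delta$, and they use bandwidth $\delta/(a_i+j\delta)$. The sum over $j=0$ and over all $j$ with $h_i\le j\delta<L$ tends to $\int_{h_i}^Ldx/(x+a_i)$ as $\delta\to0$. Adding the three contributions proves (\ref{eq:ach}).

\section*{Appendix B: Proofs of Lemmas~\ref{lem:window} and \ref{lem:deficit}}
\emph{Lemma~\ref{lem:window}a).} The mean $\bar f_q(u)=u^{-1}\int_0^uf_q$ is nonincreasing in $u$. With $u_{N+1}=u_N$, the $q$th term of the sum is
\[
\bar f_{q-1}(u_q)-\bar f_q(u_q)\le\bar f_{q-1}(u_q)-\bar f_q(u_{q+1}).
\]
These upper bounds telescope to at most $\bar f_0(u_1)\le b$.

\emph{Lemma~\ref{lem:window}b).} Let $Y_t$ denote the packet sent at time $t$. By the chain rule,
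\begin{equation}\label{eq:chain}
I(X[s,s+u];U_q\mid U_{<q})=\sum_{t\in[s,s+u]}I(Y_t;U_q\mid U_{<q},X[s,t)),
\end{equation}
where the sum is over packet times. Fix a packet $Y_t$, and put
\[
f_q(v)=H(Y_t\mid U_1,\dots,U_q,X[t-v,t)).
\]
These functions satisfy the hypotheses of a) with $b=|Y_t|$. The term of $Y_t$ in (\ref{eq:chain}) is $f_{q-1}(t-s)-f_q(t-s)$. Substituting $v=t-s$ and using a), we see that this packet contributes at most $|Y_t|$ to the left side of (\ref{eq:window}). Only packets in $[0,T+u_N]$ contribute.

\emph{Lemma~\ref{lem:deficit}.} Put $G_q=(U_{<q},X_q)$, and let $G_{N+1}$ be the whole library. The chunks are independent, so $D_q=H(U_q\mid G_q)$. The intervals are nested, so $(G_q,U_q)$ is a function of $G_{q+1}$. For $q\in Q$ we have $H(U_q\mid G_q,Z)=0$, and hence
\[
D_q=I(Z;U_q\mid G_q)\le H(Z\mid G_q)-H(Z\mid G_{q+1}).
\]
The differences on the right are nonnegative for all $q$, and their sum is at most $H(Z)\le C$.

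\emph{A weighted form.} We will use deficits through the following inequality. Let $w\ge0$ be nonincreasing on $[0,L]$, and let $D_0,\dots,D_{n-1}\in[0,\delta]$ satisfy $\sum_{j\ge j_0}D_j\le c$. Then
\begin{equation}\label{eq:weights}
\sum_{j=0}^{n-1}w(j\delta)(\delta-D_j)\ge\int_{\min\{j_0\delta+c,\,L\}}^Lw(x)\,dx .
\end{equation}
To see this, set $\chi(x)=D_j/\delta$ on $[j\delta,(j+1)\delta)$. The left side is at least $\int_{j_0\delta}^Lw(1-\chi)$. On this range, $0\le\chi\le1$ and $\int\chi\le c$. Since $w$ is nonincreasing, $\int w\chi$ is largest when $\chi$ is the indicator of an initial interval of the greatest allowed length.

\section*{Appendix C: Proof of Proposition~\ref{pro:small}}
Assign to chunk $W_{i,j}$ the window length $u_{i,j}=j\delta+\tau_i(j\delta)$, and list the chunks in nondecreasing order of these lengths. Fix $s\ge0$. Let $D_{i,j}$ be the deficits for the nested intervals $[s,s+u_{i,j}]$.

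Let $s+\Delta_i$ be the time of the first request for video $i$ after $s$. Let $j_i$ be the least $j<n$ with $\Delta_i\le\tau_i(j\delta)$, and put $j_i=n$ if there is none. For $j\ge j_i$, this client decodes $W_{i,j}$ from its cache and packets inside $[s,s+u_{i,j}]$. Lemma~\ref{lem:deficit} gives $\sum_{j\ge j_i}D_{i,j}\le C$. By (\ref{eq:weights}), the chunks of video $i$ contribute at least
\[
\int_C^L\frac{\mathbf 1\{j_i\delta\le x-C\}}{x+\tau_i(x)}\,dx
\]
to the integrand in (\ref{eq:window}). Since $\Delta_i$ is exponential with rate $\lambda_i$,
\[
\Pr\{j_i\delta\le x-C\}=1-\exp\big(-\lambda_i\tau_i(\delta\lfloor(x-C)/\delta\rfloor)\big).
\]
Take expectations in (\ref{eq:window}), divide by $T$, and let $T\to\infty$. Then let $\delta\to0$, as permitted in Sec.~\ref{sec:model}. This proves (\ref{eq:small}).

The constant choice $\tau_i=a_i$ gives the first bound in (\ref{eq:small2}). For the second, write $a=a_i$ and take $\tau_i(x)=a+a\ln(1+x/a)$. Then $e^{-\lambda_i\tau_i(x)}=a/(e(x+a))$ and $\tau_i\ge a$. The $i$th integrand in (\ref{eq:small}) is therefore at least
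\[
\frac1{x+a}-\frac{a\ln(1+x/a)}{(x+a)^2}-\frac{a}{e\,(x-C+a)^2}.
\]
The integrals of the two subtracted terms over $[C,L]$ are at most $\int_1^\infty y^{-2}\ln y\,dy=1$ and $1/e$, respectively.

\section*{Appendix D: Proof of Proposition~\ref{pro:large}}
The coin tosses and ranks introduced below are used only in the analysis. They do not affect the scheme.

\emph{Part a).} Put $\mu_i=\min\{\lambda_i,1/\gamma\}$ and $\mu=\sum_i\mu_i$. Mark each request for video $i$ independently with probability $\mu_i/\lambda_i$. Select the first marked request. After selecting a request at time $t$, select the first marked request after $t+L$. The selected times have long-run rate $1/(L+1/\mu)$, and their windows $[t,t+L]$ are disjoint.

A selected request is for video $i$ with probability $\mu_i/\mu$. Its video and its type are independent of each other and of the selected times. If they are $i$ and $k$, then
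\[
|X[t,t+L]|\ge H(W_i\mid Z_k)=L-I(W_i;Z_k).
\]
The videos are independent, so $\sum_iI(W_i;Z_k)\le C$. As $\mu_i\le1/\gamma$, the mean of the right side is at least $L-\kappa/\mu$. Hence
\[
B\ge\frac{\mu L-\kappa}{\mu L+1}.
\]
This expression increases with $\mu L$, and $\mu L\ge\Psi=\Phi+\kappa$ by (\ref{eq:dual}). Since $\kappa\le1$, we obtain $B\ge\Phi/(\Phi+2)$.

\emph{Part b).} We adapt the successive-decoding argument of \cite[Lemmas 7 and 9]{WBW} to a time window and to unequal popularity.

\emph{Step 1: selecting videos.} Put $\pi_i=\psi_i/3$. We have $\psi_i\le L/\gamma\le8/5$ and $\psi_i\le\ln(1+\lambda_iL)$. For $0\le z\le2$ we have $(1-z/3)^{-1}\le1+z\le e^z$. Integrating over $[0,\psi_i]$ gives
\[
-3\ln(1-\pi_i)\le e^{\psi_i}-1\le\lambda_iL,\qquad\text{so}\qquad\pi_i\le1-e^{-\lambda_iL/3}.
\]
Fix $s\ge0$. The last expression is the probability that video $i$ is requested in $[s,s+L/3]$. Using independent coins, we can therefore select each video $i$ independently with probability $\pi_i$, in such a way that every selected video is requested in this interval.

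Let $Z^i$ be the cache of the first client that requests video $i$ in the interval. If there is none, draw its type afresh. The types of $Z^1,\dots,Z^M$ are then i.i.d.\ and independent of the selection. For a set $S$ of videos, write $W_S=(W_i)_{i\in S}$ and $Z^S=(Z^i)_{i\in S}$. Finally, give each video an independent rank, uniform on $[0,1]$.

\emph{Step 2: decoding in order of rank.} Let $X=X[s,s+4L/3)$. Each selected $W_i$ is a function of $(X,Z^i)$. List the selected videos by rank as $i_1,i_2,\dots$, and put $A_m=\{i_1,\dots,i_m\}$. Apply the chain rule to the sequence $Z^{i_1},W_{i_1},Z^{i_2},W_{i_2},\dots$ and drop the terms of the caches:
\begin{equation}\label{eq:succ}
|X|\ge\sum_mI(X;W_{i_m}\mid W_{A_{m-1}},Z^{A_m})
=\sum_m\big(L-I(W_{i_m};Z^{A_m}\mid W_{A_{m-1}})\big).
\end{equation}

\emph{Step 3: bounding the cache terms.} For a fixed set $S$ and $i\notin S$, put $c(i,S)=\E\,I(W_i;Z^{S\cup\{i\}}\mid W_S)$. This mean is unchanged if $Z^i$ is replaced by a cache $Z'$ of freshly drawn type, the same for all $i\notin S$. The videos are independent, so
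\begin{equation}\label{eq:csum}
\sum_{i\notin S}c(i,S)\le\E\,H(Z^S,Z')\le(|S|+1)C .
\end{equation}
Let $S_v$ be the set of selected videos of rank below $v$. It contains each $i$ independently with probability $\pi_iv$, so $\E|S_v|=v\Psi/3$. Conditioning on the selection and the rank of video $i$ shows that the subtracted terms in (\ref{eq:succ}) have total mean
\begin{align*}
\sum_i\pi_i\int_0^1\E\,c(i,S_v\setminus\{i\})\,dv
&=\int_0^1\E\sum_{i\notin S_v}\frac{\pi_i}{1-\pi_iv}\,c(i,S_v)\,dv\\
&\le\frac{L\kappa}3\int_0^1\frac{1+v\Psi/3}{1-8v/15}\,dv .
\end{align*}
The equality holds because the event $i\notin S_v$ has probability $1-\pi_iv$ and is independent of $S_v\setminus\{i\}$. The inequality uses (\ref{eq:csum}) and $\pi_i\le L/(3\gamma)\le8/15$. Moreover,
\[
I_0=\int_0^1\frac{dv}{1-8v/15}=\frac{15}8\ln\frac{15}7<1.43,\qquad
\int_0^1\frac{v\,dv}{1-8v/15}=\frac{15}8(I_0-1)<0.81 .
\]
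The mean number of selected videos is $\Psi/3$. Thus (\ref{eq:succ}), $\kappa\le1$ and (\ref{eq:dual}) give
\[
\frac3L\,\E|X|\ge\Psi-\kappa(1.43+0.27\,\Psi)\ge0.73\,\Psi-1.43\,\kappa\ge0.73\,\Phi-0.7 .
\]
Partitioning the time axis into windows of length $4L/3$ proves b).

\section*{Appendix E: Proof of Proposition~\ref{pro:one}}
List the chunks in playback order. Then $U_q$ has offset $x_q=(q-1)\delta$, and we put $u_q=x_q+a$. Let $t_1<t_2<\cdots$ be the request times. Apply Lemma~\ref{lem:deficit} to the cache of the $m$th client and the intervals $[t_m,t_m+x_q]$. With $w(x)=1/(x+a)$, inequality (\ref{eq:weights}) gives
\[
R_m:=\sum_{q=1}^n\frac{I(X[t_m,t_m+x_q];U_q\mid U_{<q})}{u_q}\ge\ln\frac{L+a}{C+a}.
\]
We weight each client by the time until the next request:
\[
\Sigma=\sum_{m:\,t_m\le T}(t_{m+1}-t_m)R_m .
\]
The weights add up to at least $T-t_1$, so
\begin{equation}\label{eq:sigma}
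\E\Sigma\ge(T-a)\ln\frac{L+a}{C+a}.
\end{equation}

For an upper bound, expand each $R_m$ by (\ref{eq:chain}). Only packets $Y_t$ with $t_1\le t\le T+L$ occur, and such a packet contributes at most
\begin{equation}\label{eq:packet}
\sum_{q=1}^n\frac1{u_q}\sum_{m:\,t-x_q\le t_m\le t}(t_{m+1}-t_m)\,I(Y_t;U_q\mid U_{<q},X[t_m,t)).
\end{equation}
Let $m^*$ be the index of the last request no later than $t$. By causality, the history up to $t$ determines everything in (\ref{eq:packet}) except $t_{m^*+1}$, and (\ref{eq:packet}) is affine in $t_{m^*+1}$. The packet time $t$ is a stopping time. By the strong Markov property of the Poisson process, the conditional mean of $t_{m^*+1}$ is $t+a$.

Put $v_m=t+a-t_m$ for $m\le m^*$, and $v_{m^*+1}=0$. After taking the conditional mean, client $m$ has weight $v_m-v_{m+1}$ in (\ref{eq:packet}). The condition $t_m\ge t-x_q$ is equivalent to $v_m\le u_q$. Define
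\[
f_q(v)=H(Y_t\mid U_1,\dots,U_q,X[t_m,t))\qquad\text{for }v\in(v_{m+1},v_m],\ 1\le m\le m^*,
\]
and $f_q(v)=0$ for $v>v_1$. These functions are nonincreasing in $v$ and in $q$, and they are bounded by $|Y_t|$. By Lemma~\ref{lem:window}a), the conditional mean of (\ref{eq:packet}) is at most
\[
\sum_{q=1}^n\frac1{u_q}\int_0^{u_q}\big(f_{q-1}(v)-f_q(v)\big)\,dv\le|Y_t| .
\]
All terms are nonnegative, so we may sum over the first, second and later packets. This gives $\E\Sigma\le\E|X[0,T+L]|$. Combine it with (\ref{eq:sigma}), divide by $T$, and let $T\to\infty$.

\section*{Appendix F: Proof of Theorem~\ref{thm:pro}}
Achievability is the result of \cite{FCL}. In our model it reads as follows. Take a minimizer $(c_i)$ of (\ref{eq:pro}), for which $c_i+d_i>0$ for all $i$. Cache the first $\lfloor c_i/\delta\rfloor$ chunks of video $i$, and repeat every other chunk $W_{i,j}$ with period $d_i+j\delta$. The bandwidth tends to (\ref{eq:pro}) as $\delta\to0$.

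For the converse, fix $\varepsilon>0$ and assign to $W_{i,j}$ the window length $u_{i,j}=j\delta+d_i+\varepsilon$. List the chunks in nondecreasing order of these lengths. Fix $s\ge0$, and let $D_{i,j}$ be the deficits for the intervals $[s,s+u_{i,j}]$.

The broadcast does not depend on the request. The single cache $Z_1$ therefore decodes every chunk of every video from the corresponding window. By Lemma~\ref{lem:deficit}, the numbers $c_i=\sum_jD_{i,j}\in[0,L]$ have sum at most $C$. By (\ref{eq:weights}), the integrand in (\ref{eq:window}) is at least
\[
\sum_{i=1}^M\ln\frac{L+d_i+\varepsilon}{c_i+d_i+\varepsilon}.
\]
Hence $B$ is at least the minimum of this sum over the feasible set in (\ref{eq:pro}). That set is compact. Letting $\varepsilon\to0$ along a sequence on which the minimizers converge completes the proof.

\end{document}
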